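# Consensus without a Common Minimizer: Approximation Guarantees over Uniformly Connected Switching Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study agents in $R^m$ that average with their neighbors and descend their own nonnegative convex costs with a constant gain $\alpha$. The switching digraph is uniformly jointly strongly connected, with a dwell time and bounded weights, and the costs need not have a common minimizer. We prove that total cost plus weighted disagreement is asymptotically at most $C^m$ times its infimum, where $C$ depends only on the network. No time averaging, smoothness, bounded subgradients or existence of a solution is needed. For balanced weights, 1-Lipschitz gradients and $\alpha\le1$, each agent approximates the global optimal value within a factor $\exp(O(m\alpha^2))$. This order is attained for three or more agents and $m\ge3$. We also settle a conjecture of Shi, Johansson and Hong on the projection law with non-intersecting sets. For convex costs, it holds when $m\le2$, when the sets are polyhedra, or when the solution set is bounded. It fails in general for every $m\ge3$.**

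***Index Terms*— Multi-agent systems, distributed optimization, inconsistent convex feasibility, switching digraphs**

## I. INTRODUCTION

A basic way for a network to minimize a sum of private costs is to let each agent move toward its neighbors and toward its own minimizers. In [1], Shi, Johansson and Hong showed that this rule reaches an optimal consensus over uniformly jointly strongly connected digraphs, provided that the local solution sets intersect. The connectivity requirement was relaxed for bidirectional graphs in [2]. Related results concern projected consensus [3], paracontractions [4] and averaging inequalities [5]. These optimal consensus results all need a point that is optimal for every agent.

An arbitrarily small error in the data can remove that point. The agents then in general neither agree [6] nor converge under switching [7], and the question becomes how good their estimates remain. In [2, Remark 3.9], it was conjectured that they end up within a distance of the optimal set that does not depend on the initial condition. In [6], approximate synchronization over switching digraphs was proved only semi-globally, for bounded minimizer sets and under an additional inward-pointing condition on the gradients. The authors noted that a global result might not hold.

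Several partial guarantees are available. In [8], constant steps were analyzed for doubly stochastic weights, bounded subgradients and time-averaged iterates. In [9], the gradient bound was removed for smooth costs on a fixed undirected graph. In [10], changing doubly stochastic topologies were allowed, and the bounds for merely convex costs again concern time averages. Non-intersecting sets were treated with vanishing gains in [11]. A time average, however, does not exclude recurring excursions in which the actual states are very poor.

This paper bounds such excursions for the unmodified law and for arbitrary nonnegative closed convex costs. Cost plus disagreement can rise above an earlier value by at most a factor $C^m$, and this yields a global approximation guarantee. We show that the exponential dependence on $m$ is necessary, find the order of the loss on balanced networks, and decide the conjecture of [2]. The main guarantee also covers the algorithm of [3] with disjoint constraint sets.

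Section II sets up the model. Section III states the results and derives dissipation estimates. Section IV proves the guarantees and settles the conjecture, Section V proves the lower bound, and Section VI concludes.

## II. PROBLEM FORMULATION

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, have states $x_i\in R^m$ and dynamics $\dot x_i=u_i$. Their common objective and its optimal value are

$$F(z)=\sum_{i=1}^Nf_i(z),\qquad F_*=\inf_{z\in R^m}F(z).\tag{1}$$

**Assumption 1.** Each $f_i:R^m\to[0,+\infty]$ is proper, lower semicontinuous and convex.

*Remark 2.1:* Any cost bounded below can be shifted to have infimum zero without changing the dynamics. After this shift, $F_*$ measures the conflict among the agents. Infinite values represent hard constraints.

### A. Communication Network Model

The digraph $\mathcal G_{\sigma(t)}$ is piecewise constant, and consecutive switching times are at least $\tau_D>0$ apart. The measurable weight $a_{ij}(t)$ vanishes unless $(j,i)$ is an arc at time $t$.

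**Assumption 2.** The weights of present arcs lie in $[a_*,a^*]\subset(0,\infty)$. The graph is *uniformly jointly strongly connected* (UJSC): for some $T>0$, the union of the graphs over each interval $[t,t+T)$ is strongly connected.

A *network constant* is a positive number depending only on $N,a_*,a^*,T,\tau_D$. The Laplacian $L(t)$ is given by $(L\xi)_i=\sum_ja_{ij}(\xi_i-\xi_j)$. The weights are *balanced* if $\mathbf 1^TL(t)=0$ for all $t$. Matrices of size $N$ act blockwise on $x=(x_1,\dots,x_N)$. The number $d=2Na^*$ bounds both $\|L(t)\|$ and $\sum_ja_{ij}(t)$.

### B. Distributed Control Law

For a constant gain $\alpha>0$, the closed loop is

$$\dot x_i=\sum_ja_{ij}(t)(x_j-x_i)-\alpha g_i,\qquad g_i\in\partial f_i(x_i).\tag{2}$$

A *trajectory* is a locally absolutely continuous function on $[0,\infty)$ that satisfies (2) almost everywhere and has $f_i(x_i(0))<\infty$. The coupling term is locally bounded. Hence, by [12, Theorem 3.6 and Lemma 3.3], $f_i(x_i(t))$ is locally absolutely continuous with derivative $\langle g_i,\dot x_i\rangle$. Differential relations below hold almost everywhere. State-dependent weights, as in [1], are covered by evaluating them along the trajectory.

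Write $|z|_S$ for the distance from $z$ to a nonempty closed convex set $S$, and $\mathcal P_S$ for the projector onto $S$. The costs $\frac12|z|^2_{\mathcal S_i}$ with $\alpha=1$ give the law of [1], [2]:

$$\dot x_i=\sum_ja_{ij}(t)(x_j-x_i)+\mathcal P_{\mathcal S_i}(x_i)-x_i.\tag{3}$$

*Definition 2.1:* Let $\bar x=\frac1N\sum_ix_i$, $\Delta(x)=\sum_i|x_i-\bar x|^2$ and $G(x)=\sum_if_i(x_i)$. The *consensus cost* and its infimum are

$$E(x)=G(x)+\Delta(x)/\alpha,\qquad E_*=\inf_xE(x).\tag{4}$$

Taking all $x_i$ equal shows that $E_*\le F_*$. Note also that $|x_i-x_j|^2\le2\Delta(x)$.

*Remark 2.2:* A nonnegative function $f$ with $b$-Lipschitz gradient satisfies

$$|\nabla f(z)|^2\le2bf(z),\qquad f(z')\le2f(z)+b|z'-z|^2.\tag{5}$$

Call the costs *smooth* if their gradients are 1-Lipschitz, as is the case for $\frac12|z|^2_{\mathcal S_i}$. Other Lipschitz constants can be absorbed into $\alpha$. For smooth costs and $\alpha\le1$, (5) gives

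$$F(x_i)\le2G(x)+2N\Delta(x)\le2NE(x),\qquad i\in\mathcal V.\tag{6}$$

## III. MAIN RESULTS

*Theorem 3.1:* Under Assumptions 1 and 2, there is a network constant $C$ such that every trajectory of (2) satisfies

$$E(x(t))\le C^mE(x(s)),\qquad0\le s\le t,\tag{7}$$

and, for all $y\in R^{Nm}$ and $t>0$,

$$E(x(t))\le C^m\Big(E(y)+\frac{\alpha E(x(0))+|x(0)-y|^2}{\alpha t}\Big).\tag{8}$$

In particular,

$$\limsup_{t\to\infty}E(x(t))\le C^mE_*\le C^mF_*.\tag{9}$$

Thus $\limsup\Delta(x(t))\le\alpha C^mF_*$ from every initial state. When $F_*<\infty$, a small gain therefore gives global approximate synchronization. On balanced networks it also gives near-optimality.

*Theorem 3.2:* Let $0<\alpha\le1$.

(i) Under Assumptions 1 and 2, with smooth costs and balanced weights, there is a network constant $C'$ such that every trajectory satisfies

$$\limsup_{t\to\infty}F(x_i(t))\le e^{C'm\alpha^2}F_*,\qquad i\in\mathcal V.$$

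(ii) Let $N\ge3$, $m\ge3$ and $\tau_D>0$. There are polyhedra $\mathcal S_i\subset R^m$, and a periodic signal with dwell time $\tau_D$ taking values in two undirected stars with unit weights, with the following property. For $f_i=\frac12|\cdot|^2_{\mathcal S_i}$ one has $F_*>0$, and some trajectory satisfies

$$\limsup_{t\to\infty}F(x_i(t))\ge e^{m\alpha^2/600}F_*,\qquad i\in\mathcal V.$$

By (6), part (ii) also shows that the factor in (9) must grow exponentially with $m$. The next theorem decides the conjecture of [2].

*Theorem 3.3:* Let $f_i:R^m\to R$ be convex, with nonempty minimizer sets $\mathcal S_i$ and $\bigcap_i\mathcal S_i=\emptyset$. Suppose that $X_*=\arg\min F$ is nonempty and that Assumption 2 holds. Consider the assertion that, for some $B<\infty$, all trajectories of (3) satisfy

$$\limsup_{t\to\infty}|x_i(t)|_{X_*}\le B,\qquad i\in\mathcal V.$$

It is true if $X_*$ is bounded, if all $\mathcal S_i$ are polyhedra, or if $m\le2$. For every $m\ge3$, it is false for some three agents on a fixed undirected graph.

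*Theorem 3.4:* Let Assumption 1 hold. Let $A(k)$ be stochastic matrices with positive diagonals and with all nonzero entries at least $a_*$. Suppose that their graphs have a strongly connected union over any $T$ consecutive steps. If $f_i(x_i(0))<\infty$ and

$$x_i(k+1)=\arg\min_z\Big\{\alpha f_i(z)+\tfrac12\Big|z-\sum_jA_{ij}(k)x_j(k)\Big|^2\Big\},\tag{10}$$

then (7)–(9) hold at integer times, with $C$ depending only on $N,a_*,T$.

For indicator functions of sets $\mathcal S_i$, (10) is the projected consensus algorithm of [3]. Theorem 3.4 then gives

$$\limsup_{k\to\infty}\sum_i|\bar x(k)|^2_{\mathcal S_i}\le C^m\inf_z\sum_i|z|^2_{\mathcal S_i}$$

for arbitrary nonempty closed convex sets.

We begin the analysis with standard facts about linear consensus. Weighting quadratic functions by an absolute probability vector $\pi(t)$ is a known device; see [13]. Put $\Pi=I-\mathbf 1\mathbf 1^T/N$, so that $\Delta(x)=|\Pi x|^2$. Assumptions 1 and 2 are in force in the three lemmas below.

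*Lemma 3.1:* There are network constants $\eta,\tau_0,\tau$, probability vectors $\pi(t)$ and symmetric matrices $M(t)$, locally Lipschitz in $t$, such that

$$\pi_i\ge\eta,\quad\dot\pi^T=\pi^TL,\quad\tau_0\Pi\preceq M\preceq\tau\Pi,\quad\dot M=L^TM+ML-\Pi.$$

*Proof:* Let $\Phi(t,s)$ be the transition matrix of $\dot\xi=-L\xi$, which is stochastic, and let $T_0=T+2\tau_D$. In any interval of length $T_0$, the arcs present for time at least $\tau_D$ form a strongly connected digraph. Since $dI-L$ is nonnegative, we have entrywise

$$\Phi(t+T_0,t)\ge e^{-dT_0}(I+a_*\tau_D\mathcal A_t),$$

where $\mathcal A_t$ is the adjacency matrix of that digraph. A product of $N-1$ such matrices has all entries at least a network constant $\eta$.

Consequently $\max_i\xi_i-\min_i\xi_i$ decays at a uniform exponential rate, and $\Phi(t,s)\to\mathbf 1\pi(s)^T$ as $t\to\infty$. The identity $\pi(s)^T=\pi(t)^T\Phi(t,s)$ gives both properties of $\pi$. Define

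$$M(t)=\int_t^\infty\Phi(s,t)^T\Pi\,\Phi(s,t)\,ds.$$

Exponential decay gives the upper bound on $M$. The estimate $|\Pi\Phi(s,t)\xi|\ge e^{-d(s-t)}|\Pi\xi|$ gives the lower bound, and differentiation gives the equation. □

Along a trajectory, set

$$c=\sum_i\pi_ix_i,\qquad D=\sum_i\pi_i|x_i-c|^2,\qquad W=\langle x,Mx\rangle.$$

Then $D\le\Delta$ and $\tau_0\Delta\le W\le\tau\Delta$. With $g=(g_1,\dots,g_N)$, we also have

$$\dot W=-\Delta-2\alpha\langle Mx,g\rangle\le-\Delta+2\alpha\tau\sqrt\Delta\,|g|.\tag{11}$$

The next lemma compares the trajectory with an arbitrary configuration $y$. Later, $y$ will be an earlier state of the same trajectory.

*Lemma 3.2:* Let $\alpha=1$. There are network constants $\nu,h,\gamma$ and $Q\ge1$, and a locally absolutely continuous function $U$ with $0\le U(t)\le hE(x(t))$, such that $\frac d{dt}E(x)\le\gamma E(x)$ and

$$\frac d{dt}\big(|c-z|^2+U\big)\le\nu\big(QE(y)-E(x)\big)\tag{12}$$

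for every $y$ with $E(y)<\infty$ and every $z$ in the convex hull of $y_1,\dots,y_N$.

*Proof:* We have $\sum_i\pi_i|x_i-z|^2=|c-z|^2+D$ and

$$2\langle x_i-z,x_j-x_i\rangle=|x_j-z|^2-|x_i-z|^2-|x_j-x_i|^2.$$

Put $\Gamma=\sum_{i,j}\pi_ia_{ij}|x_j-x_i|^2$. Using $\dot\pi^T=\pi^TL$, we obtain

$$\frac d{dt}\big(|c-z|^2+D\big)=-\Gamma-2\sum_i\pi_i\langle g_i,x_i-z\rangle.\tag{13}$$

By convexity,

$$\langle g_i,x_i-z\rangle\ge f_i(x_i)-f_i(y_i)-|g_i|\sqrt{2\Delta(y)}.\tag{14}$$

With $\kappa=2\eta/d$, the right side of (13) is therefore at most

$$-\Gamma-2\eta G(x)+2G(y)+\frac\kappa4|g|^2+\frac8\kappa\Delta(y).$$

The Cauchy–Schwarz inequality gives $|Lx|^2\le d\,\Gamma/\eta$. Hence

$$\kappa\dot G=-\kappa|g|^2-\kappa\langle g,Lx\rangle\le-\frac\kappa2|g|^2+\Gamma.$$

With $\theta=\kappa/(8\tau^2)$, (11) gives $\theta\dot W\le-\theta\Delta/2+\kappa|g|^2/4$.

Set $U=D+\kappa G+\theta W$ and add the three estimates. The terms in $\Gamma$ and $|g|^2$ cancel, leaving

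$$\frac d{dt}\big(|c-z|^2+U\big)\le-2\eta G(x)-\frac\theta2\Delta(x)+2G(y)+\frac8\kappa\Delta(y).$$

This proves (12) with $\nu=\min\{2\eta,\theta/2\}$ and $\nu Q=\max\{2,8/\kappa\}$. We can take $h=1+\kappa+\theta\tau$. Finally,

$$\dot G+\dot\Delta\le-|g|^2+(d+2)|g|\sqrt\Delta+2d\Delta\le\Big(\frac{(d+2)^2}4+2d\Big)\Delta,$$

which provides $\gamma$. □

*Lemma 3.3:* Suppose that the costs are smooth, the weights are balanced, and $\beta=\alpha\tau\le1/8$. Put

$$U=\frac{4\alpha}NW,\quad\varphi=F(\bar x)+\frac W{2\tau},\quad Q=\frac1{1-16\beta^2},\quad\nu=\frac{2\alpha}{NQ}.$$

Then, for every $z\in R^m$,

$$\frac d{dt}\big(|\bar x-z|^2+U\big)\le\nu\big(QF(z)-\varphi\big),\qquad\dot\varphi\le\frac{4\beta^2}\tau\varphi.\tag{15}$$

*Proof:* Balance gives $\dot{\bar x}=-\frac\alpha N\sum_ig_i$. Convexity and smoothness give

$$\langle g_i,\bar x-z\rangle\ge f_i(\bar x)-f_i(z)-\tfrac12|x_i-\bar x|^2.$$

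Thus

$$\frac d{dt}|\bar x-z|^2\le\frac{2\alpha}N\Big(F(z)-F(\bar x)+\frac\Delta2\Big).$$

By (5), $|g|\le\sqrt{2F(\bar x)}+\sqrt\Delta$. So (11) and $\beta\le1/8$ yield

$$\dot W\le-\Delta/2+8\beta^2F(\bar x).\tag{16}$$

These two estimates and $W\le\tau\Delta$ prove the first inequality in (15).

For the second, write $\sum_ig_i=\nabla F(\bar x)+r$, where $|r|^2\le N\Delta$. Then

$$\frac d{dt}F(\bar x)=-\frac\alpha N\langle\nabla F(\bar x),\nabla F(\bar x)+r\rangle\le\frac{\alpha|r|^2}{4N}\le\frac\Delta{4\tau}.$$

Adding (16) divided by $2\tau$ finishes the proof. □

## IV. SUBOPTIMAL CONVERGENCE

Inequalities (12) and (15) control time averages. The following proposition converts them into bounds at every time.

The idea is to look back from a moment of high cost to the last visit of each lower cost level. For well-separated levels, the directions to the corresponding positions are pairwise obtuse or nearly so. Only $O(m)$ such directions fit in $R^m$.

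*Proposition 4.1:* Let $Q\ge1$ and $\nu,h,\gamma>0$. Let $c:[t_0,t_1]\to R^m$, and let $\varphi,\psi,U$ be nonnegative functions with $\varphi$ continuous. Suppose that, for $t_0\le s\le t\le t_1$,

$$\psi(t)+U(t)/h\le\varphi(t),\qquad\varphi(t)\le e^{\gamma(t-s)}\varphi(s),\tag{17}$$

$$|c(t_1)-c(s)|^2-|c(t)-c(s)|^2\le U(t)+\nu\int_t^{t_1}\big(Q\psi(s)-\varphi(r)\big)\,dr.\tag{18}$$

(i) If $Q<2$, then $\varphi(t_1)\le e^{4\gamma h/\nu}\big(\frac Q{2-Q}\big)^{m+1}\varphi(t_0)$.

(ii) For every $Q\ge1$, $\varphi(t_1)\le e^{4\gamma h/\nu}\Lambda^{4m+1}\varphi(t_0)$, where $\Lambda=2(6Q)^{2Q}$.

Both statements also hold for integer times, with the integral replaced by $\sum_{r=t+1}^{t_1}$.

*Proof:* The argument is the same in continuous and discrete time. Put $\bar\lambda=e^{-4\gamma h/\nu}\varphi(t_1)$. By (17), we may assume $0<\varphi(t_0)<\bar\lambda$. For $\lambda\in\mathcal I=[\varphi(t_0),\bar\lambda)$, define

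$$t_\lambda=\max\{t:\varphi(t)\le\lambda\},\qquad\ell_\lambda=\nu(t_1-t_\lambda),$$

$$e_\lambda=c(t_\lambda)-c(t_1),\qquad J_\lambda=\nu\int_{t_\lambda}^{t_1}\varphi.$$

Then $\ell_\lambda$ is nonincreasing in $\lambda$, and $J_\lambda\ge\lambda\ell_\lambda$. The growth bound in (17) gives $\ell_\lambda\ge4h$.

Take $s=t=t_\lambda$ in (18). Since $2\le Q\ell_\lambda/h$,

$$|e_\lambda|^2+U(t_\lambda)+J_\lambda\le2U(t_\lambda)+Q\ell_\lambda\psi(t_\lambda)\le Q\lambda\ell_\lambda.\tag{19}$$

For $\mu<\lambda$ in $\mathcal I$, take $s=t_\mu$ and $t=t_\lambda$. This gives

$$2\langle e_\mu,e_\lambda\rangle\le|e_\lambda|^2+U(t_\lambda)+(Q\mu-\lambda)\ell_\lambda.\tag{20}$$

We use the classical fact that $R^m$ contains at most $m+1$ vectors with pairwise negative inner products.

(i) By (19) and (20),

$$2\langle e_\mu,e_\lambda\rangle\le\big(Q\mu-(2-Q)\lambda\big)\ell_\lambda.$$

If the assertion failed, $\mathcal I$ would contain $m+2$ levels with successive ratios greater than $Q/(2-Q)$. Their vectors would have pairwise negative inner products, which is impossible.

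(ii) We first show that $\lambda\ell_\lambda$ decays like a power of $\lambda$. Let $K(\lambda)=\int_\lambda^{\bar\lambda}\ell_u\,du$. Since $\varphi>u$ on $(t_u,t_1]$, Fubini's theorem gives $K(\lambda)\le J_\lambda$. By (19),

$$K(\lambda)\le Q\lambda\ell_\lambda,\qquad\lambda\in\mathcal I.$$

As $K'(\lambda)=-\ell_\lambda$ almost everywhere, $\lambda^{1/Q}K(\lambda)$ is nonincreasing. For $\mu,\lambda\in\mathcal I$ with $\lambda=\Lambda\mu$, it follows that

$$\lambda\ell_\lambda\le2K(\lambda/2)\le2(2/\Lambda)^{1/Q}K(\mu)\le\frac{\mu\ell_\mu}{18Q}.\tag{21}$$

Now consider the levels $\lambda_k=\Lambda^k\varphi(t_0)$, $k\ge0$, that lie in $\mathcal I$. Write $e_k=e_{\lambda_k}$ and $b_k=\lambda_k\ell_{\lambda_k}$. We have $U(t_{\lambda_k})\le h\lambda_k\le b_k/4$ and $\Lambda\ge4Q$. Hence (20) gives

$$2\langle e_j,e_k\rangle\le|e_k|^2-b_k/2,\qquad j<k.\tag{22}$$

Call $k$ *short* if $|e_k|^2<b_k/2$, and *long* otherwise. By (22), there are at most $m+1$ short indices.

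A long index satisfies $b_k/2\le|e_k|^2\le Qb_k$, by (19). For long indices $j<k$, (21) therefore gives $|e_k|\le3^{-(k-j)}|e_j|$. Then (22) gives

$$\Big\langle\frac{e_j}{|e_j|},\frac{e_k}{|e_k|}\Big\rangle\le\frac12\,3^{-(k-j)}.$$

Suppose there are $p$ long indices, and let $Y$ be the Gram matrix of these unit vectors. The positive entries in each row of $Y$ sum to at most $3/2$. The sum of all entries is nonnegative, so $\sum_{j,k}|Y_{jk}|\le3p$. Since $Y$ has trace $p$ and rank at most $m$,

$$\frac{p^2}m\le\operatorname{tr}(Y^2)\le\sum_{j,k}|Y_{jk}|\le3p.$$

Thus $p\le3m$. At most $4m+1$ levels lie in $\mathcal I$, so $\bar\lambda\le\Lambda^{4m+1}\varphi(t_0)$. □

*Remark 4.1:* The derivation of (21) follows the classical reverse Hölder argument [14]. The question whether finite dimension improves last-iterate bounds was raised for the centralized subgradient method in [15]. We recall that an additive bound, linear in the dimension, has since been announced for the deterministic method, although we cannot supply the reference. That recollection prompted part (i). Part (ii) is needed because $Q$ in (12) is not close to one.

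*Proof of Theorem 3.1:* Replacing $f_i$ by $\alpha f_i$ reduces the theorem to $\alpha=1$. Integrate (12) over $[t,t_1]$ with $y=x(s)$ and $z=c(s)$. This shows that Proposition 4.1 applies with $\varphi=E(x(\cdot))$, $\psi=\varphi/2$, and the constants $2Q,2h$ in place of $Q,h$. Part (ii) gives (7).

For (8), integrate (12) over $[0,t]$ with $z=\sum_i\pi_i(0)y_i$. We obtain

$$\min_{0\le s\le t}E(x(s))\le QE(y)+\frac{|x(0)-y|^2+hE(x(0))}{\nu t}.$$

Combine this with (7) and enlarge $C$. Letting $t\to\infty$ and taking the infimum over $y$ gives (9). □

*Proof of Theorem 3.2(i):* Suppose first that $\beta=\alpha\tau\le1/8$. By Lemma 3.3, Proposition 4.1(i) applies with $c=\bar x$, $\psi=F(\bar x)$, $h=8\beta/N$ and $\gamma=4\beta^2/\tau$. Here

$$\frac{4\gamma h}\nu=64Q\beta^2\le86\beta^2,\qquad\frac Q{2-Q}=\frac1{1-32\beta^2}\le e^{64\beta^2},\qquad Q\le e^{32\beta^2}.$$

Integrating (15) shows that $\liminf\varphi\le QF_*$. Therefore

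$$\limsup_{t\to\infty}\varphi(t)\le e^{250m\beta^2}F_*.$$

Apply (5) to $F-F_*$, whose gradient is $N$-Lipschitz. With $C_0=2N\tau/\tau_0\ge2$, we get

$$F(x_i)-F_*\le2\big(F(\bar x)-F_*\big)+N\Delta\le C_0(\varphi-F_*).$$

The assertion follows from $1+C_0(e^u-1)\le e^{C_0u}$ for $u\ge0$.

If $\beta>1/8$, then (6) and (9) give the factor $2NC^m$. This is at most $\exp\big(64\tau^2\alpha^2m\log(2NC)\big)$. □

*Proof of Theorem 3.3:* Apply (6) and (9) to the costs $\frac12|\cdot|^2_{\mathcal S_i}$. Every agent eventually remains in a closed convex set

$$\mathcal K=\Big\{z:\sum_i|z|^2_{\mathcal S_i}\le\lambda\Big\},$$

where $\lambda$ is independent of the trajectory.

Let $\mathcal C$ be the intersection of the recession cones of the $\mathcal S_i$. A ray in $\mathcal K$ stays within a bounded distance of each $\mathcal S_i$, so its direction belongs to $\mathcal C$. Each $f_i$ is nonincreasing along directions in $\mathcal C$, because all its nonempty sublevel sets have the same recession cone [16, Theorem 8.7]. Hence $X_*+\mathcal C\subseteq X_*$. It suffices to show that $\mathcal K$ lies within a bounded distance of $\mathcal C$.

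*Bounded $X_*$.* Here $\mathcal C=\{0\}$. Thus $\mathcal K$ contains no ray and is bounded.

*Polyhedra.* If $\mathcal S_i=\{z:A_iz\le b_i\}$, then $\mathcal K$ lies in a polyhedron $\{z:A_iz\le b_i'\text{ for all }i\}$. By the Minkowski–Weyl theorem, that polyhedron is the sum of a polytope and $\mathcal C$. This case includes $m=1$.

*The plane.* Choose $z_*\in X_*$ and $r_i\in\partial f_i(z_*)$ with $\sum_ir_i=0$. Some $r_i$ is nonzero, since $\bigcap_i\mathcal S_i=\emptyset$. On $\mathcal S_i$ we have $\langle r_i,z-z_*\rangle\le0$, so each of these affine functions is bounded above on $\mathcal K$. They sum to zero, so each is also bounded below. Thus $\mathcal K$ lies in a strip, with direction $e$, say. If $\langle e,\cdot\rangle$ is unbounded above on $\mathcal K$, then $\mathcal K$ contains a ray with direction $e$, and $e\in\mathcal C$. The same holds for $-e$. In every case, $\mathcal K$ is within a bounded distance of $\mathcal C$.

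*Counterexample.* Use coordinates $(u,v,w)\in R^3$, and take $f_i=\frac12|\cdot|^2_{\mathcal S_i}$ with

$$\mathcal S_1=\{w=0\},\quad\mathcal S_2=\{w=3\},\quad\mathcal S_3=\{v\ge0,\ w\ge0,\ vw\ge u^2\}.$$

These sets are closed and convex, and $X_*=\{w=3/2,\ v\ge2u^2/3\}$. Take the undirected path $1-2-3$ with unit weights. For every $s$, the configuration

$$x_1=(s,s^2/2,1),\qquad x_2=x_3=(s,s^2/2,2)$$

is an equilibrium of (3). If $|x_1|_{X_*}\le B$ and $s\ge B$, then $s^2/2+B\ge\frac23(s-B)^2$. This fails for large $s$. For $m>3$, take products with $R^{m-3}$. □

*Proof of Theorem 3.4:* Again take $\alpha=1$. Let $\Phi(l,k)=A(l-1)\cdots A(k)$. Any product of $(N-1)T$ consecutive matrices has all entries at least $\eta=a_*^{(N-1)T}$. As in Lemma 3.1, we obtain probability vectors with $\pi_i(k)\ge\eta$ and $\pi(k+1)^TA(k)=\pi(k)^T$, and matrices

$$M(k)=\sum_{l>k}\Phi(l,k)^T\Pi\,\Phi(l,k)\preceq\tau\Pi.$$

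Define $c,D,W$ as before, and mark values at time $k+1$ by $+$. Put $v=A(k)x$ and $g=v-x^+$, so that $g_i\in\partial f_i(x_i^+)$. For $y,z$ as in Lemma 3.2, expanding $|v_i-z|^2$ and using (14) at $x_i^+$ gives

$$|x_i^+-z|^2\le|v_i-z|^2-\tfrac12|g_i|^2-2f_i(x_i^+)+2f_i(y_i)+4\Delta(y).$$

By convexity, $\sum_i\pi_i^+|v_i-z|^2\le\sum_i\pi_i|x_i-z|^2$. Moreover,

$$W=\langle v,(\Pi+M^+)v\rangle\ge W^++\tfrac12\Delta(x^+)-2(1+\tau)^2|g|^2.$$

With $\theta=\eta/(4(1+\tau)^2)$ and $U=D+\theta W\le(1+\theta\tau)E(x)$, we conclude that

$$|c^+-z|^2+U^+\le|c-z|^2+U-2\eta G(x^+)-\tfrac\theta2\Delta(x^+)+2G(y)+4\Delta(y).$$

This is the discrete form of (12).

For the growth bound, compare $x_i^+$ with $x_i$ in (10) and use $|v-x|^2\le2N\Delta(x)$. This gives $G(x^+)+\frac12|g|^2\le G(x)+N\Delta(x)$. Also, $\sqrt{\Delta(x^+)}\le\sqrt{\Delta(x)}+|v-x|+|g|$. Hence $E(x^+)\le e^\gamma E(x)$, with $\gamma$ depending only on $N$. The proof of Theorem 3.1 now applies with sums in place of integrals. □

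*Remark 4.2:* For intersecting sets with bounded intersection and bidirectional graphs, joint connectivity on every $[t,\infty)$ suffices for optimal consensus [2]. It does not suffice for (9). In $R^2$, take $\mathcal S_1=\{v\le0\}$, $\mathcal S_2=\{v\ge e^{-u}\}$ and $\mathcal S_3=\{0\}$. While only the edge $\{1,2\}$ is present, agents 1 and 2 follow the gradient flow of a convex function with no minimizer, so they leave every bounded set. Alternating sufficiently long periods of this kind with unit periods of the complete graph gives $\limsup E(x(t))=\infty$.

## V. SHARPNESS

On a fixed undirected graph, (2) is a gradient flow and its energy decreases. The construction below uses $m-2$ coordinates with widely separated speeds. Each switch raises the cost by moving one coordinate, while the slower coordinates have no time to move back.

*Proof of Theorem 3.2(ii):* Let $n=m-2$, and write points as $(u,w)\in R^n\times R^2$. Superscripts $(1),(2)$ denote the coordinates in $R^2$. Put

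$$R_0=\frac1\alpha+\frac{1+1/\alpha}{N-2},\qquad\varepsilon=\frac1{2R_0+1}\ge\frac\alpha7,\qquad\rho=1+\frac{\varepsilon^2}2.$$

*Step 1: The sets and the signal.* Let $\Sigma=\{\xi:1\ge\xi_1\ge\dots\ge\xi_n\ge0\}$. Its vertices are $v_0,\dots,v_n$, where $v_k$ consists of $k$ ones followed by zeros. Let $p:R^n\to R^2$ be the affine map with

$$p(v_k)=p_k=\rho^k\big(1+(-1)^k\varepsilon/2,\ 1-(-1)^k\varepsilon/2\big).$$

For small $\delta>0$, let $s_j=\delta^{n+1-j}$ and $Z=\operatorname{diag}(s_1,\dots,s_n)$. Define

$$\mathcal S_r=\{Zu\in\Sigma,\ w^{(r)}=p^{(r)}(Zu)\}\quad(r=1,2),\qquad\mathcal S_i=\{w=0\}\quad(i\ge3).$$

The function $F$ is coercive, and $p$ has positive coordinates on $\Sigma$. Hence $F_*>0$.

A period consists of phases $k=1,\dots,n$, of lengths $T_k=1/(\delta s_k^2)$. Phase $k$ uses the star $\mathcal G_k$, centered at agent 1 for odd $k$ and at agent 2 for even $k$. All $T_k$ exceed $\tau_D$ when $\delta$ is small. In phase $k$, (2) is the gradient flow of the convex function

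$$H_k(x)=\frac12\sum_{\{i,j\}\in\mathcal G_k}|x_i-x_j|^2+\frac\alpha2\sum_i|x_i|^2_{\mathcal S_i}.$$

The nonzero Laplacian eigenvalues of a star lie in $[1,N]$, so $H_k\le NH_l$ for all $k,l$.

*Step 2: A reduced problem.* For $\xi\in\Sigma$ and $\mathbf w=(w_1,\dots,w_N)$, let

$$\hat H_k(\xi,\mathbf w)=\frac12\sum_{\{i,j\}\in\mathcal G_k}|w_i-w_j|^2+\frac\alpha2\sum_{r=1}^2\big(w_r^{(r)}-p^{(r)}(\xi)\big)^2+\frac\alpha2\sum_{i\ge3}|w_i|^2.$$

Minimization over $\mathbf w$ splits into two series-parallel resistor problems. For odd $k$, the first coordinate has a resistance $1/\alpha$ in series with $N-2$ parallel branches of resistance $1+1/\alpha$. The second coordinate has one more unit resistance in series. Thus

$$\min_{\mathbf w}\hat H_k(\xi,\mathbf w)=\frac{p^{(1)}(\xi)^2}{2R_0}+\frac{p^{(2)}(\xi)^2}{2(R_0+1)}.$$

This is a positive multiple of $\langle p(\xi),p(\xi)\rangle_k$, where $\langle\cdot,\cdot\rangle_k$ has coordinate weights $(1+\varepsilon,1-\varepsilon)$. For even $k$, the two weights are exchanged. In both cases,

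$$\langle p_k,p_l\rangle_k=\begin{cases}2\rho^{k+l}(1-3\varepsilon^2/4),&l-k\text{ even},\\2\rho^{k+l}(1-\varepsilon^2/4),&l-k\text{ odd}.\end{cases}$$

Since $\rho>1$ and $\rho(1-3\varepsilon^2/4)<1-\varepsilon^2/4$, we obtain

$$\langle p_k,p_l-p_k\rangle_k>0,\qquad l\ge k-1,\ l\ne k.$$

By convexity, $v_k$ is therefore the unique minimizer of $\min_{\mathbf w}\hat H_k(\cdot,\mathbf w)$ on the face

$$\Sigma_k=\operatorname{co}\{v_{k-1},\dots,v_n\}=\{\xi\in\Sigma:\xi_j=1\text{ for }j<k\}.$$

Denote the minimum value by $\mu_k=\hat H_k(v_k,\mathbf w^k)$. It does not depend on $\delta$.

*Step 3: One period.* We claim the following.

**Claim.** Let $\delta\to0$ along a sequence, with initial states for which $H_1$ is bounded. Then, at the end of phase $k$, we have $Zu_i\to v_k$ for every $i$, and $H_k\to\mu_k$.

Each $H_k$ decreases during its phase, so all energies stay bounded during the period. Hence the $w_i$ are bounded, and the agents stay within a bounded distance of one another and of every $\mathcal S_j$. Since $\|Z\|=\delta$, the agents and their projections onto $\mathcal S_1,\mathcal S_2$ all have the same scaled coordinate $Zu$, up to $o(1)$.

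We argue by induction on $k$. Let $x$ and $x'$ be the states at the start and end of phase $k$. The standard estimates for a convex gradient flow are

$$|x'-x|^2\le T_kH_k(x),\qquad H_k(x')\le H_k(\hat x)+\frac{|x-\hat x|^2}{2T_k}\quad\text{for all }\hat x.\tag{23}$$

For $j<k$, the first estimate shows that the $j$th coordinate of $Zu_i$ changes by $O(s_j\sqrt{T_k})=O(\sqrt\delta)$. By the induction hypothesis, every limit point of $Zu_i'$ lies in $\Sigma_k$.

Let $\zeta\in\Sigma$ be the scaled coordinate of $\mathcal P_{\mathcal S_1}(x_1)$, and put $\zeta_0=1$. Define $\hat\zeta\in\Sigma$ by

$$\hat\zeta_j=\zeta_j\ (j<k),\qquad\hat\zeta_k=\zeta_{k-1},\qquad\hat\zeta_j=0\ (j>k).$$

Then $\hat\zeta\to v_k$. Take $\hat x_i=(Z^{-1}\hat\zeta,w_i^k)$. Only coordinates $j\ge k$ of $\zeta$ were changed, so $|x-\hat x|=O(1/s_k)$. Also, $H_k(\hat x)\le\hat H_k(\hat\zeta,\mathbf w^k)\to\mu_k$. The second estimate in (23) gives

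$$\limsup H_k(x')\le\mu_k.$$

Conversely, take a subsequence along which $Zu_i'\to\xi$ and $\mathbf w'\to\mathbf w$. Discarding the $u$-components of all differences and residuals gives $\liminf H_k(x')\ge\hat H_k(\xi,\mathbf w)$. Since $\xi\in\Sigma_k$, Step 2 forces $\xi=v_k$ and $H_k(x')\to\mu_k$. This proves the claim.

*Step 4: Repetition.* Put $b=\frac{N-2}{2(N-1)}$. For every $q\in R^2$,

$$\min_w\tfrac12\big(|w-q|^2+(N-2)|w|^2\big)=b|q|^2.$$

Taking $u=0$ shows that $F_*\le b|p_0|^2$. By the claim, at the end of the period every agent satisfies

$$F(x_i)\ge b|p_n|^2-o(1)=\rho^{2n}b|p_0|^2-o(1).$$

Let $H^*=N\mu_n+|p_0|^2+1$. The set $\{H_1\le H^*\}$ contains $x=0$. The claim holds along arbitrary sequences of initial states in this set, so its conclusions are uniform on the set. For a sufficiently small fixed $\delta$, one period therefore maps the set into itself and ends with $F(x_i)\ge\rho^nF_*$ for all $i$.

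The trajectory starting at $x=0$ satisfies this inequality at the end of every period. Finally,

$$n\log\rho\ge\frac m3\cdot\frac{\varepsilon^2}4\ge\frac{m\alpha^2}{600}.\qquad\square$$

## VI. CONCLUSIONS

Under UJSC switching with a dwell time and bounded weights, the optimal consensus law retains a global guarantee when the agents have no common minimizer. For nonnegative closed convex costs, cost plus disagreement is asymptotically within a factor $C^m$ of its infimum. For smooth costs, balanced weights and $\alpha\le1$, the logarithm of the approximation factor is $O(m\alpha^2)$, and this order is attained when $N,m\ge3$. The distance bound conjectured in [2] fails in general from dimension three on, while the bound in objective value holds in every finite dimension. The dependence of the constants on the network has not been optimized.
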